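# Upper Bounds on the Feedback Gains of Coupled Loop Thermosyphon Systems with Arbitrarily Small Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wu gave lower bounds on the gains under which local proportional feedback globally stabilizes a triangularly coupled thermosyphon system. We show that, under strong heating, their result cannot be extended to any positive feedback delay. For any number of loops and any nonnegative couplings, we find explicit numbers $\kappa_i$, independent of the Rayleigh numbers, such that a single gain $k_i>\kappa_i$ produces infinitely many periodic orbits for every delay $\tau>0$. If one Rayleigh number exceeds an explicit threshold, no positive proportional gains are globally stabilizing for any $\tau>0$. The upper bound on the gains is exact in the limit of weak coupling. For gains that exceed it and satisfy the Dey–Wu condition, the radius of attraction, in a suitably weighted size, has order exactly $\tau^{-2}$ as $\tau\to0$. The periodic orbits persist when a standard linear extended state observer is added. Under the Dey–Wu condition and a mild lower bound on the Prandtl number, clipping the measurement restores global stability for small delays.

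**Keywords:** Loop thermosyphon; decentralized control; delay margin; periodic orbits; active disturbance rejection control; Lyapunov stability

## 1 Introduction

Decentralized high-gain feedback is a common way to control interconnected nonlinear systems, because a designer who does not know the parameters can simply raise the gains. In this paper, we determine how far this approach can be taken for coupled loop thermosyphons when the temperature reading reaches the heater slightly late. The governing equations for $n$ loops are

$$
\begin{cases}
\dot x_i=p\{y_i-(\Gamma x)_i\},\\
\dot y_i=R_ix_i-x_iz_i+u_i,\\
\dot z_i=x_iy_i-(Hz)_i,
\end{cases}\qquad i=1,\dots,n, \tag{1.1}
$$

where

$$
(\Gamma x)_i=x_i+\sum_{l\ne i}\gamma_{il}(x_i-x_l),\qquad (Hz)_i=z_i+\sum_{l\ne i}\eta_{il}(z_i-z_l).
$$

The controllers are

$$
u_i(t)=-k_i\,y_i(t-\tau). \tag{1.2}
$$

The notation is as follows.

| Symbol | Meaning |
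|---|---|
| $x_i$ | fluid velocity in loop $i$ |
| $y_i,\ z_i$ | horizontal and vertical temperature differences |
| $p>0$ | Prandtl number |
| $R=\operatorname{diag}(R_i)$, $R_i>0$ | Rayleigh numbers |
| $\gamma_{il}=\gamma_{li}\ge0$ | momentum coupling |
| $\eta_{il}=\eta_{li}\ge0$ | thermal coupling |
| $K=\operatorname{diag}(k_i)$, $k_i>0$ | feedback gains |
| $\tau\ge0$ | feedback delay |

We write $\xi=(x,y,z)$ and measure large states by $[\xi]=|x|^2+|y|+|z|$. Initial data are continuous histories on $[-\tau,0]$.

Dey and Wu [1] studied the *triangular system*, in which $n=3$ and the couplings lie in $[0,1]$, with $\tau=0$. Their Lyapunov function $V=\frac12\sum_i(R_ix_i^2/p+y_i^2+z_i^2)$ satisfies $\dot V=-Q$, where

$$
Q(\xi)=x^\top R\Gamma x-2x^\top Ry+y^\top Ky+z^\top Hz. \tag{1.3}
$$

We call positive definiteness of $Q$ the *Dey–Wu condition*. It imposes only lower bounds on the gains, and these do not involve the thermal coupling. The analysis was extended to tandems of any length in [2]. Neither paper considers a delay. We call the gains *delay tolerant* if, for some $\tau_0>0$, the origin of (1.1)–(1.2) is globally asymptotically stable for every $\tau\in[0,\tau_0]$.

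Delayed feedback of Lorenz-type equations has been studied through Hopf bifurcation at a positive critical delay, for example in [3]. General robustness theorems for small delays, such as [4], give semiglobal conclusions. Loss of stability for arbitrarily small delays is familiar for wave equations [5], which have arbitrarily high frequencies. In (1.1), high frequencies arise from large amplitudes.

The closest result we know is that of Fiedler et al. [6], who proved that the delayed Duffing oscillator can have infinitely many large stable periodic orbits. Their orbits solve an undelayed Hamiltonian equation exactly. Ours arise from a balance between feedback and dissipation, which creates a threshold in the gain.

We borrow several tools. The pendulum limit of the Lorenz equations comes from Robbins [7] and Sparrow [8]. Continuing an oscillation localized at one site under a nonresonance condition is the idea of MacKay and Aubry [9]. Our stability proof compares (1.1) with a system whose gains have the wrong sign. For one loop this is a system of Chen type, whose boundedness in certain parameter regions was studied in [10].

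The paper makes two main contributions.

(i) For every network, we find explicit $\kappa_i$ between $p\Gamma_{ii}$ and $H_{ii}/2$ such that $k_i>\kappa_i$ for one $i$ gives infinitely many periodic orbits for **every** $\tau>0$. If $R_i>\Gamma_{ii}\kappa_i$ for one $i$, no controller (1.2) with $\tau>0$ is globally stabilizing.

(ii) We prove converse results. In the limit of weak coupling, the delay tolerant gains are, apart from endpoints, exactly those with $R_i<k_i<\kappa^0(p)$, where $\kappa^0$ is the uncoupled value of $\kappa_i$. For arbitrary coupling, we give an explicit sufficient condition.

Section 2 derives the upper bounds, and Section 3 proves the converse results. Section 4 treats disturbance rejection, sampled and clipped controllers. Section 5 concludes.

## 2 Instability Bounds on Feedback Gains

Put $t=\varepsilon s$, $x=X/\varepsilon$, $y=Y/(p\varepsilon^2)$ and $z=Z/(p\varepsilon^2)$. With products of vectors taken componentwise, the closed loop becomes

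$$
\begin{cases}
X'=Y-\varepsilon p\Gamma X,\\
Y'=-XZ+\varepsilon^2pRX-\varepsilon\,\mathcal CY,\\
Z'=XY-\varepsilon HZ,
\end{cases} \tag{2.1}
$$

where $(\mathcal CY)(s)=KY(s-\tau/\varepsilon)$. At $\varepsilon=0$, each loop obeys the *fast system*

$$
X'=Y,\qquad Y'=-XZ,\qquad Z'=XY. \tag{2.2}
$$

This system has the first integrals $A=X^2/2-Z$ and $B=(Y^2+Z^2)^{1/2}$. It is invariant under the scaling $(X,Y,Z)(s)\mapsto(\rho X,\rho^2Y,\rho^2Z)(\rho s)$. For $B>0$, the substitution $(X,Y,Z)=(\theta',-B\sin\theta,B\cos\theta)$ gives the pendulum $\theta''=-B\sin\theta$, with normalized energy $E=A/B\ge-1$.

On an orbit with $B=1$, consider the time averages

$$
m=\langle Z\rangle,\qquad P=\langle X^2\rangle,\qquad S=\langle Y^2\rangle,\qquad \Delta=\langle Z^2\rangle-m^2 .
$$

They are continuous functions of $E\in[-1,\infty)$. At $E=1$ they take their values at the saddle, near which neighboring orbits spend almost all their time. For $E\ge1$ we have $m<0$, because a rotating pendulum is slower in its upper half.

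For $|E|<1$, the functions $X,Y$ change sign after a half period $T(E)$, while $Z$ repeats. In terms of complete elliptic integrals with parameter $q=(1+E)/2$,

$$
T=2\mathsf K(q),\qquad m=2\,\mathsf E(q)/\mathsf K(q)-1 .
$$

**Lemma 1.** *For all $E\ge-1$,*

$$
P=2(E+m),\qquad S=mP+2\Delta=\tfrac23(1+Em). \tag{2.3}
$$

*On $(-1,1)$, the function $m$ is decreasing, and:*

*(a) $\zeta=mT^2$ has negative derivative and falls from $\pi^2$ to $-\infty$;*

*(b) $\Pi=PT^2$ has positive derivative and tends to $0$ as $E\to-1$;*

*(c) $\Psi=ES/P$ has positive derivative wherever $m>0$.*

*Proof.* Averaging $X^2=2(E+Z)$ gives $P$. Averaging $(XY)'=Y^2-X^2Z$ gives $S=2Em+2\langle Z^2\rangle$. Since $\langle Z^2\rangle=m^2+\Delta=1-S$, we obtain (2.3).

The classical formulas $\mathsf E_q=(\mathsf E-\mathsf K)/(2q)$ and $\mathsf K_q=(\mathsf E-(1-q)\mathsf K)/(2q(1-q))$ give

$$
\frac{T_E}{T}=\frac{E+m}{2(1-E^2)},\qquad m_E=-\frac12-\frac{(E+m)^2}{2(1-E^2)} .
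$$

Consequently

$$
\zeta_E=-\frac{1-m^2}{2(1-E^2)}T^2,\qquad \Pi_E=\Big(1+\frac{(E+m)^2}{1-E^2}\Big)T^2,\qquad \Big(\frac SP\Big)_E=-\frac{2\Delta}{P^2}.
$$

The pair $(m,T)$ tends to $(1,\pi)$ as $E\to-1$ and to $(-1,\infty)$ as $E\to1$. This proves (a) and (b). Finally, $P^2\Psi_E=SP-2E\Delta=mP^2+2\Delta(P-E)$. This is positive when $m>0$, since then $P>\max(0,2E)$. ∎

We can now define the bounds. Let $b_i=1/(H^{-1})_{ii}$. By Lemma 1, the function $b_i\zeta-p\Gamma_{ii}\Pi$ has a unique zero $E_i^*\in(-1,1)$, and this zero is simple. There we have $b_im=p\Gamma_{ii}P>0$. With all averages evaluated at $E_i^*$, set

$$
\kappa_i=\frac{b_im^2+H_{ii}\Delta}{S}=\frac{mP\cdot p\Gamma_{ii}+2\Delta\cdot H_{ii}/2}{mP+2\Delta}. \tag{2.4}
$$

Thus $\kappa_i$ is a convex combination of $p\Gamma_{ii}$ and $H_{ii}/2$, and it depends continuously on the couplings. For $\Gamma=H=I$, it reduces to

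$$
\kappa^0=\frac1{S(E^*)}-1,\qquad\text{where } m(E^*)=pP(E^*). \tag{2.5}
$$

For example, $\kappa^0\approx9.77$ when $p=10$.

Fix $i$, and write $T,m,S,\Delta$ for the values at $E_i^*$. Let $(X_*,Y_*,Z_*)$ be the solution of (2.2) starting at $(\sqrt{2+2E_i^*},0,1)$. With $e_i$ the $i$th unit vector, define

$$
\bar Z=b_imH^{-1}e_i,\qquad \Xi^0=\big(X_*e_i,\;Y_*e_i,\;\bar Z+(Z_*-m)e_i\big).
$$

Since $\bar Z_i=m$, this solves (2.1) at $\varepsilon=0$. Loop $i$ oscillates and the other loops are at rest.

Let $\mathcal H^r_\pm$, $r=0,1$, be the $L^2$ Sobolev spaces of order $r$ of functions $f:\mathbb R\to\mathbb R^n$ with $f(s+T)=\pm f(s)$. The next lemma reduces the continuation of $\Xi^0$ to one scalar equation, for an arbitrary bounded linear feedback.

**Lemma 2.** *For each $C_0$ there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and every linear $\mathcal C:\mathcal H^1_-\to\mathcal H^0_-$ with $\|\mathcal C\|\le C_0$, there are $\Xi\in\mathcal H^1_-\times\mathcal H^1_-\times\mathcal H^1_+$ and $\Lambda\in\mathbb R$, continuous in $(\varepsilon,\mathcal C)$, such that $\Xi$ solves (2.1) whenever $\Lambda=0$. Uniformly in $\mathcal C$,*

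$$
\Xi=\Xi^0+O(\varepsilon),\qquad \Lambda=\kappa_i+\frac1S\big\langle Y_*\,(\mathcal C(Y_*e_i))_i\big\rangle+O(\varepsilon). \tag{2.6}
$$

*Proof.* We add an artificial damping $\lambda$ to loop $i$, as in the usual proof of the Lyapunov center theorem. The unknowns are $X,Y\in\mathcal H^1_-$ with $Y_i(0)=0$, $A\in\mathcal H^1_+$, and $\lambda\in\mathbb R$. Put $Z=X^2/2-A$ and $G=HZ-pX(\Gamma X)$, and consider

$$
\begin{cases}
X'-Y+\varepsilon p\Gamma X=0,\\
Y'+XZ-\varepsilon^2pRX+\mathcal PY+\lambda Y_ie_i=0,\\
A'-\varepsilon G+\langle G\rangle=0.
\end{cases} \tag{2.7}
$$

The parameters are $\varepsilon$ and a bounded operator $\mathcal P:\mathcal H^1_-\to\mathcal H^0_-$. The left side is a smooth map into $\mathcal H^0_-\times\mathcal H^0_-\times\mathcal H^0_+$. When $\varepsilon=0$ and $\mathcal P=0$, it vanishes at $\Xi^0$ with $\lambda=0$, because there $\langle G\rangle=(b_im-p\Gamma_{ii}P)e_i=0$.

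The derivative in the unknowns at this point is a compact perturbation of differentiation. The extra unknown $\lambda$ offsets the constraint $Y_i(0)=0$, so the derivative is Fredholm of index zero. Let $(\tilde X,\tilde Y,\tilde A,\tilde\lambda)$ lie in its kernel, with induced variations $\tilde Z,\tilde G$. The third equation shows that $\langle\tilde G\rangle=0$ and that $\tilde A$ is constant.

*The loops $l\ne i$.* We have $\bar Z_l\le m$. Otherwise $\bar Z$ would have a positive maximum at some $l\neq i$, giving $0=(H\bar Z)_l\ge\bar Z_l>0$. Lemma 1(a) then yields $\bar Z_l<\pi^2/T^2$. The function $\tilde X_l$ satisfies $\tilde X_l''+\bar Z_l\tilde X_l=0$, while its Fourier frequencies are odd multiples of $\pi/T$. Hence $\tilde X_l=\tilde Y_l=0$.

*The loop $i$.* The linearized equations give $(Y_*\tilde Y_i+Z_*\tilde Z_i)'=-\tilde\lambda Y_*^2$, so periodicity forces $\tilde\lambda=0$. Therefore $(\tilde X_i,\tilde Y_i,\tilde Z_i)$ solves the variational equation of (2.2) with $\tilde Y_i(0)=0$. It is thus the derivative, at $(E,\rho)=(E_i^*,1)$ and in some direction $(\tilde E,\tilde\rho)$, of the family of solutions starting at $(\rho\sqrt{2+2E},0,\rho^2)$.

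These solutions have half period $T(E)/\rho$, at which time their $Y$-component vanishes. Since $\tilde Y_i(T)=0$ and $Y_*'(T)\ne0$, the half period has zero derivative in the direction $(\tilde E,\tilde\rho)$. Averaging therefore commutes with this derivative. The condition $\langle\tilde G\rangle=0$ reads

$$
H\langle\tilde Z\rangle=p\Gamma_{ii}\langle2X_*\tilde X_i\rangle e_i, \tag{2.8}
$$

so $b_i\langle\tilde Z_i\rangle=p\Gamma_{ii}\langle2X_*\tilde X_i\rangle$. In other words, $(\rho/T(E))^2(b_i\zeta-p\Gamma_{ii}\Pi)$ has zero derivative in the same direction. As $E_i^*$ is a simple zero, $\tilde E=0$, and then $\tilde\rho=0$. Now (2.8) gives $\langle\tilde Z\rangle=0$, so $\tilde A=0$.

The derivative is therefore invertible. The implicit function theorem solves (2.7) smoothly for small $(\varepsilon,\mathcal P)$. Take $\mathcal P=\varepsilon\mathcal C$, so that $\Xi=(X,Y,Z)=\Xi^0+O(\varepsilon)$. Averaging the third equation gives $(1-\varepsilon)\langle G\rangle=0$. Hence $A'=\varepsilon G$, which together with the first equation is the $Z$-equation of (2.1). So $\Xi$ solves (2.1) when $\lambda=0$.

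Set $\Lambda=-\lambda\langle Y_i^2\rangle/(\varepsilon S)$. The identity $\langle Y_iY_i'+Z_iZ_i'\rangle=0$ gives

$$
S\Lambda=\langle Y_i(\mathcal CY)_i\rangle+\langle Z_i(HZ)_i\rangle-\varepsilon pR_i\langle X_iY_i\rangle .
$$

At $\Xi^0$, the middle term equals $b_im^2+H_{ii}\Delta=S\kappa_i$. This proves (2.6). ∎

We now state the main result.

**Theorem 3.** *Consider (1.1)–(1.2) with any number of loops and any nonnegative couplings.*

*(i) Suppose $k_i>\kappa_i$ for some $i$. There are constants $c,C>0$, independent of $\tau$, with the following property. For every $\tau>0$ and every integer $j\ge C\tau$, there is a nonconstant solution of period $2\tau/\nu$, for some $\nu\in(j,j+1)$, with*

$$
c\,(j/\tau)^2\le\max_t\,[\xi(t)]\le C\,(j/\tau)^2 .
$$

*In particular, every positive delay produces infinitely many periodic orbits, of unbounded amplitude.*

*(ii) Suppose $R_i>\Gamma_{ii}\kappa_i$ for some $i$. Then, for all positive gains and every $\tau>0$, the origin is not globally asymptotically stable.*

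*Proof.* (i) For $\nu\in[j,j+1]$, take $\varepsilon=\tau/(\nu T)$, so that $\mathcal CY=KY(\cdot-\nu T)$. These operators are uniformly bounded. They are norm continuous in $\nu$, since $\|f(\cdot-a)-f\|_{L^2}\le|a|\,\|f'\|_{L^2}$. If $j/\tau$ is large, $\varepsilon$ is uniformly small and Lemma 2 applies. At the two integer values of $\nu$,

$$
\Lambda=\kappa_i+(-1)^\nu k_i+O(\varepsilon).
$$

These values have opposite signs, so $\Lambda$ vanishes at some $\nu\in(j,j+1)$. Undoing the scaling in $\Xi=\Xi^0+O(\varepsilon)$ gives the stated period and amplitude.

(ii) By (i), we may assume $k_i\le\kappa_i$, so that $\Gamma_{ii}<R_i/k_i$. For real $\lambda\ge0$, consider the symmetric matrix

$$
\frac\lambda pI+\Gamma-R\,(\lambda I+e^{-\lambda\tau}K)^{-1}.
$$

It has a negative diagonal entry at $\lambda=0$ and is positive definite for large $\lambda$. It therefore has a null vector $v$ at some $\lambda>0$. Then $x=e^{\lambda t}v$, $y=R(\lambda I+e^{-\lambda\tau}K)^{-1}x$, $z=0$ solves the linearization at the origin. An equilibrium of a smooth retarded equation with a characteristic root in the open right half-plane is unstable [12]. ∎

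As an illustration, the disturbance rejection example in [1] has $R_2=48$ and $\Gamma_{22}=H_{22}=1.3$. The value of $p$ is not stated there, but (2.4) gives $\Gamma_{22}\kappa_2<48$ for every $p\le28$. In this range, no controller (1.2) with a positive delay globally stabilizes that network, even without disturbances.

If an undelayed damping term $-y_i$ is included in the $y$-equations, the identity is added to $\mathcal C$. Part (i) then holds with $\kappa_i+1$ in place of $\kappa_i$.

Theorem 3 does not assert that the periodic orbits are stable. The next theorem shows that, for large gains, convergence fails on open sets of initial data.

**Theorem 4.** *There is $k_0=k_0(p,\Gamma,H)$ such that the following holds when all $k_i\ge k_0$. For each $J$ and all sufficiently small $\tau>0$, there are $J$ disjoint compact subsets of $\mathbb R^{3n}\setminus\{0\}$, each containing the entire forward trajectories of a nonempty open set of histories.*

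*Proof.* Take $\varepsilon=\tau$, so that the delay in (2.1) is $1$. For $|E|<1$, let $\phi=\sqrt B/T(E)$ be the number of half periods per unit time. Then $A=\phi^2a(E)$, where $a=ET^2=\Pi/2-\zeta$ has positive derivative. So $(A,\phi)$ can replace $(A,B)$ as coordinates. At fixed $A$,

$$
\frac{\partial\log\phi}{\partial\log B}=\frac{a_E}{2T^2}>0 .
$$

By Lemma 1, we can choose first $E_+$ and then $E_-<E_+$ in $(-1,1)$ so that

$$
\zeta(E_+)<p\Pi(E_+),\qquad \zeta(E_-)>2p\max_i\Gamma_{ii}\sqrt{\Pi(E_-)\Pi(E_+)} .
$$

For large odd $j$, let $\mathcal B_j$ be the compact set on which every loop satisfies

$$
j\le\phi_l\le j+1,\qquad j^2a(E_-)\le A_l\le j^2a(E_+).
$$

These sets are disjoint and avoid the origin. On $\mathcal B_j$, each $E_l$ is within $O(1/j)$ of $[E_-,E_+]$, and each $B_l$ is comparable to $j^2$. With $G$ as in Lemma 2, solutions of (2.1) satisfy

$$
A_i'=\varepsilon G_i,\qquad B_iB_i'=-\varepsilon\{k_iY_i(s)Y_i(s-1)+Z_i(HZ)_i\}+\varepsilon^2pR_iX_iY_i .
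$$

Define the *drift* of $A_i$ or $\log\phi_i$ by integrating the coefficient of $\varepsilon$ in its derivative over a unit time interval, along a solution of the fast system. We claim that the drift points strictly inward on every face of $\mathcal B_j$. Over a unit interval,

$$
\int Z_l=j^2\zeta(E_l)+O(j),\qquad \int X_l^2=j^2\Pi(E_l)+O(j).
$$

Here and in the three cases below, constants depend only on $p,\Gamma,H$.

On the face $A_i=j^2a(E_+)$, monotonicity of $\zeta$ and $\Pi$ gives $\int(Z_i-Z_l)\le O(j)$ and $\int X_i(X_i-X_l)\ge\frac12\int(X_i^2-X_l^2)\ge-O(j)$. Hence

$$
\int G_i\le j^2\{\zeta(E_+)-p\Pi(E_+)\}+O(j)<0 .
$$

On the face $A_i=j^2a(E_-)$, we have $\int(Z_i-Z_l)\ge-O(j)$. The Cauchy–Schwarz inequality and $\sum_l|\Gamma_{il}|\le2\Gamma_{ii}$ give

$$
\int G_i\ge j^2\big\{\zeta(E_-)-2p\Gamma_{ii}\sqrt{\Pi(E_-)\Pi(E_+)}\big\}-O(j)>0 .
$$

On the faces $\phi_i\in\{j,j+1\}$, we have $Y_i(s-1)=(-1)^{\phi_i}Y_i(s)$. The drift of $\log\phi_i$ is therefore

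$$
-(-1)^{\phi_i}k_i\,\frac{S\,a_E}{2T^2}(E_i)+O(1).
$$

For $k_i\ge k_0$ with $k_0$ large, this is positive at $\phi_i=j$ and negative at $\phi_i=j+1$. The claim follows.

Now fix $j$ and the gains. Take any history with values in the open box of half the size and the same center, in the coordinates $(A_l,\phi_l)$. Suppose the solution first reaches a face at time $s_1$. These coordinates move at speed $O(\varepsilon)$, so $s_1\ge2$ for small $\varepsilon$.

By Gronwall's inequality, on $[s_1-2,s_1]$ the solution is within $O(\varepsilon)$ of the fast orbit through its value at $s_1$. The increment over $[s_1-1,s_1]$ of the coordinate defining the face is thus $\varepsilon$ times its drift, plus $O(\varepsilon^2)$, uniformly on the face. For small $\varepsilon$ this increment points inward. The solution was then outside $\mathcal B_j$ at time $s_1-1$, a contradiction. Applying this to $J$ large odd values of $j$ proves the theorem. ∎

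## 3 Stability Bounds on Feedback Gains

We first show that the Dey–Wu condition controls the delayed system up to the scale of the orbit with $j=1$ in Theorem 3.

**Lemma 5.** *Under the Dey–Wu condition, there are $c,C,\mu,\tau_1>0$ such that, for $0<\tau\le\tau_1$, every history with $\max_{[-\tau,0]}[\xi]\le c\tau^{-2}$ gives*

$$
|\xi(t)|\le Ce^{-\mu t}\max_{[-\tau,0]}|\xi|,\qquad t\ge0. \tag{3.1}
$$

*Proof.* Let $\tau\le1$ and $r=\max_{[-\tau,0]}|\xi|$. We have

$$
\dot V=-Q+y^\top K\{y(t)-y(t-\tau)\}.
$$

By Gronwall's inequality, all solutions exist for all positive times, and $|\xi|\le Cr$ on $[-\tau,\tau]$.

Take $c<\delta^2$, and let $[0,t_1)$ be the maximal interval on which $|x|<\delta/\tau$. For $\tau\le t<t_1$, integrating the $y$-equation gives

$$
|y(t)-y(t-\tau)|\le C(\tau+\delta)\max_{[t-2\tau,t]}|\xi| .
$$

For small $\delta$ and $\tau$, it follows that $\dot V\le-2\alpha V+\alpha\max_{[t-2\tau,t]}V$ with a fixed $\alpha>0$. Halanay's inequality [13] gives $V(t)\le e^{-\mu'(t-\tau)}\max_{[-\tau,\tau]}V$, where $\mu'>0$ solves $\mu'=2\alpha-\alpha e^{2\mu'}$. So (3.1) holds on $[0,t_1)$.

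The function $\mathcal A=|x|^2/(2p)-\sum_iz_i$ satisfies

$$
\dot{\mathcal A}=-x^\top\Gamma x+\sum_iz_i\le-2p\mathcal A+(1-2p)\sum_iz_i .
$$

Hence $|x|^2\le C(|x(0)|^2+r)\le C'(c\tau^{-2}+1)$ on $[0,t_1)$. For small $c$ and $\tau_1$, this is less than $\delta^2/(2\tau^2)$. Therefore $t_1=\infty$. ∎

Global stability will follow once we have an absorbing ball that does not depend on $\tau$. We use (2.1) with $\varepsilon=1$, and allow $k_i\ge0$ in Lemmas 6–8.

A function has *weight* $d$ if $f(\rho X,\rho^2Y,\rho^2Z)=\rho^df(X,Y,Z)$ for $\rho>0$. Let $\mathcal L_0$ denote differentiation along $n$ copies of (2.2). Let $\mathcal L_1$ denote differentiation along the linear field $(-p\Gamma X,\,+KY,\,-HZ)$, in which the sign of the gains is reversed.

A positive $C^2$ function $W$ of weight $2$ on $\mathbb R^{3n}\setminus\{0\}$ is *admissible* if:

- (W1) $\mathcal L_0W=0$, and $\partial W/\partial Y_i=v_iY_i$ for $C^1$ functions $v_i\ge0$ with $\mathcal L_0v_i=0$;
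- (W2) along every nonzero fast orbit, the upper limit of the time averages of $\mathcal L_1W$ is negative.

**Lemma 6.** *Suppose an admissible $W$ exists. Then there are $\delta,\tau_2,C_2>0$ such that every solution satisfies $\limsup_{t\to\infty}|\xi(t)|\le C_2$, for all $\tau\le\tau_2$ and all coupling matrices within $\delta$ of $\Gamma,H$.*

*Proof.* Let $\Phi_s$ be the fast flow. The surface $\{W=1\}$ is compact and invariant. We first use a standard argument (compare [11]) to find $L,\mu>0$ such that the average of $\mathcal L_1W\circ\Phi_s$ over $[0,L]$ is at most $-\mu$ on this surface.

If there were no such $L,\mu$, compactness would give arbitrarily long orbit segments with nonnegative average. A weak limit of their occupation measures would be an invariant probability measure with $\int\mathcal L_1W\ge0$. But invariance, Fatou's lemma and (W2) make this integral negative.

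Now define

$$
\chi=\int_0^{L/\sqrt W}\Big(1-\frac{s\sqrt W}{L}\Big)\,\mathcal L_1W\circ\Phi_s\,ds .
$$

This function is $C^1$ and has weight $1$. Integration by parts and scaling give $\mathcal L_1W+\mathcal L_0\chi\le-\mu W$.

The functions $W^4$, $W^3\chi$ and $w_i=W^3v_i$ have weights $8$, $7$ and $4$. They therefore extend by zero to $C^1$ functions on $\mathbb R^{3n}$. Along a solution, put

$$
\mathcal U=\tfrac14W^4+W^3\chi+\tfrac12\sum_ik_iw_i\int_{t-\tau}^tY_i^2,\qquad M=1+\max_{[t-\tau,t]}W .
$$

Apart from the fast field, the right side of (2.1) is $O(M^{1/2})$ in the $X$-components and $O(M)$ in the others. This part contributes $O(M^{d/2})$ to the derivative of each of our functions of weight $d$. Writing $Y_i^\tau=Y_i(t-\tau)$, we find

$$
\begin{aligned}
\tfrac{d}{dt}\tfrac14W^4&=W^3\mathcal L_1W-\sum_ik_iw_iY_i(Y_i+Y_i^\tau)+O(\delta M^4+M^{7/2}),\\
\tfrac{d}{dt}(W^3\chi)&=W^3\mathcal L_0\chi+O(M^{7/2}),\\
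\tfrac{d}{dt}\Big(w_i\int_{t-\tau}^tY_i^2\Big)&=w_i\{Y_i^2-(Y_i^\tau)^2\}+O(\tau M^4).
\end{aligned}
$$

In $\dot{\mathcal U}$, the displayed terms containing $w_i$ add up to $-\frac12\sum_ik_iw_i(Y_i+Y_i^\tau)^2\le0$. With $\mathcal E=C\{(\tau+\delta)M^4+M^{7/2}\}$, we conclude that

$$
\dot{\mathcal U}\le-\mu W^4+\mathcal E,\qquad |\mathcal U-\tfrac14W^4|\le\mathcal E .
$$

Thus $\dot{\mathcal U}\le-4\mu\mathcal U+(1+4\mu)\mathcal E$, and

$$
\tfrac14W(t)^4\le e^{-4\mu t}\mathcal U(0)+(1+4\mu)\int_0^te^{-4\mu(t-s)}\mathcal E(s)\,ds+\mathcal E(t). \tag{3.2}
$$

For small $\tau$ and $\delta$, Young's inequality gives

$$
\Big(2+\frac1{4\mu}\Big)\mathcal E(t)\le\frac18\max_{[t-\tau,t]}W^4+C_1,
$$

with $C_1$ independent of $\tau$, $\delta$ and the solution. Taking suprema over finite intervals in (3.2) shows that $W$ is bounded. Taking upper limits then gives $\limsup W^4\le8C_1$. ∎

We construct admissible functions in two cases.

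**Lemma 7.** *Let $\hat k_i=k_i+(1+H_{ii})/2$. If $p\Gamma-\operatorname{diag}(\hat k_i)$ is positive definite, an admissible $W$ exists.*

*Proof.* Choose $\vartheta\in(0,1)$ so that $\vartheta p\Gamma-\operatorname{diag}(\hat k_i)$ is positive definite. For a small $\sigma>0$, put

$$
N^2=\sum_l(A_l^2+B_l^2),\qquad \beta_i=(B_i^2+\sigma^2N^2)^{1/2},\qquad W=\sum_i(\beta_i+\vartheta A_i).
$$

Since $A_i\ge-B_i$, the function $W$ is positive. It satisfies (W1) with $v_i=\beta_i^{-1}+\sigma^2\sum_l\beta_l^{-1}$. With $c_i=Z_i/\beta_i\in[-1,1]$, we have

$$
\mathcal L_1W=\sum_i\Big\{\frac{k_iY_i^2}{\beta_i}-c_i(HZ)_i+\vartheta Z_i\Big\}-\vartheta pX^\top\Gamma X+O(\sigma N).
$$

By the symmetry of $H$ and the inequality $c_i(c_l-c_i)\le(1-c_i^2)/2$,

$$
-\sum_ic_i(HZ)_i=-\sum_i\beta_ic_i(Hc)_i\le\sum_i\beta_i\Big\{-1+\frac{1+H_{ii}}2(1-c_i^2)\Big\}.
$$

We also have $\beta_i(1-c_i^2)=Y_i^2/\beta_i+O(\sigma N)$ and $Y_i^2/\beta_i=\mathcal L_0(X_iY_i/\beta_i)+c_iX_i^2$. Combining these relations,

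$$
\mathcal L_1W\le\mathcal L_0\sum_i\frac{\hat k_iX_iY_i}{\beta_i}-X^\top\{\vartheta p\Gamma-\operatorname{diag}(\hat k_i)\}X-(1-\vartheta)\sum_iB_i+O(\sigma N).
$$

The first term has zero time average. For small $\sigma$, the sum of the others is at most a negative multiple of $N$. This proves (W2). ∎

**Lemma 8.** *If $\Gamma=H=I$ and all $k_i<\kappa^0$, an admissible $W$ exists.*

*Proof.* First let $n=1$. Along a fast orbit with $B>0$, the averages of $\mathcal L_1A$ and $\mathcal L_1B$ are $Bf(E)$ and $Bg(E)$, where

$$
f=m-pP,\qquad g=(k+1)S-1 .
$$

We seek $W=B\exp\int_0^E\ell$. Then $W_A=W\ell/B$ and $W_B=W(1-E\ell)/B$. It suffices to find a smooth $\ell$ on $[-1,\infty)$, equal to $1/E$ for large $E$, such that

$$
1-E\ell\ge0,\qquad \ell f+(1-E\ell)g<0 . \tag{3.3}
$$

Indeed, these inequalities give (W1) and (W2) for $B>0$. Near $\{B=0,\ X\neq0\}$, the function $W$ is a positive multiple of $A$ and hence smooth. On that set, $\mathcal L_1A=-pX^2<0$.

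Conditions (3.3) are convex in $\ell$. By a partition of unity, it is enough to solve them near each point. Where $Ef<0$, take $\ell=1/E$. By Lemma 1 and the inequality $m<0$ for $E\ge1$, the function $f$ is positive below the root $E^*$ in (2.5) and negative above it. Only the closed interval $\mathcal I$ between $0$ and $E^*$ remains.

Consider $E=0$. If $E^*\neq0$, then $f(0)\ne0$, and a large constant $\ell$ of the opposite sign works. If $E^*=0$, then $g(0)<0$ because $k<\kappa^0$, and $\ell=0$ works.

Now let $E\in\mathcal I\setminus\{0\}$. By (2.3),

$$
\frac{1+f/E}{S}=\frac{1/2-p}{\Psi(E)} .
$$

At $E^*$, both sides equal $\kappa^0+1$. We have $m>0$ on $\mathcal I$, since $m$ is monotone, $m(E^*)>0$ and $m(0)=P(0)/2>0$. By Lemma 1(c) and $\Psi(0)=0$, it follows that $0<\Psi(E)/\Psi(E^*)\le1$. Hence

$$
1+f/E\ge(\kappa^0+1)S>1+g .
$$

Choose a constant $\ell$ for which $D=-E\ell$ is large and positive. The second expression in (3.3) becomes $g+D(g-f/E)<0$. Both inequalities are strict, so they hold near $E$. This completes the case $n=1$.

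For general $n$, let $W_i$ be the function just constructed for loop $i$, and take $W=(\sum_iW_i^4)^{1/4}$. The functions $W_i^4$ and $W_i^3(W_i)_B/B_i$ have weights $8$ and $4$, so they extend to $C^2$ and $C^1$ functions on $\mathbb R^3$. This gives the required smoothness and (W1). Property (W2) follows from $W^3\mathcal L_1W=\sum_iW_i^3\mathcal L_1W_i$. ∎

**Theorem 9.** *(i) (Weak coupling.) Fix $p,R,K$. If $R_i<k_i<\kappa^0$ for every $i$, the gains are delay tolerant for all sufficiently small couplings. If $k_i<R_i$ or $k_i>\kappa^0$ for some $i$, then, for all sufficiently small couplings, no $\tau>0$ gives global asymptotic stability.*

*(ii) (Arbitrary coupling.) If the Dey–Wu condition holds and $p\Gamma-K-\frac12\operatorname{diag}(1+H_{ii})$ is positive definite, the gains are delay tolerant.*

*(iii) (Radius of attraction.) Suppose the Dey–Wu condition holds and $k_i>\kappa_i$ for some $i$. Let $r(\tau)$ be the supremum of the $r$ such that every history with $\max[\xi]\le r$ is attracted to the origin. Then there are $c,C>0$ with $c\tau^{-2}\le r(\tau)\le C\tau^{-2}$ for all small $\tau>0$.*

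*Proof.* Suppose the Dey–Wu condition and the conclusion of Lemma 6 both hold. For small $\tau>0$, every solution eventually has a history to which Lemma 5 applies, and so converges to the origin. Estimate (3.1) also gives stability. At $\tau=0$ we use $\dot V=-Q$. The gains are thus delay tolerant, and Lemma 7 proves (ii).

For uncoupled loops, the Dey–Wu condition is $k_i>R_i$ for all $i$, and it persists under small coupling. Lemmas 6 and 8 therefore prove the first half of (i).

For the second half, small coupling leaves either $k_i>\kappa_i$ or $k_i\Gamma_{ii}<R_i$. In the first case, Theorem 3(i) applies. In the second, the proof of Theorem 3(ii) shows that the origin is unstable.

Part (iii) follows from Lemma 5 and Theorem 3(i) with $j=1$. ∎

For the triangular system, part (ii) applies whenever the Dey–Wu condition holds and all $k_i<p-2$. If the loops share a Rayleigh number $R_0$ and a gain $k$, the synchronous states form an invariant single loop, to which Theorem 3 applies. For $p>2$ and all couplings in $[0,1]$, such gains are therefore delay tolerant when $R_0<k<p-2$, and are not when $k>p$. In this case, our sufficient and necessary upper bounds differ by at most $2$.

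Unlike the lower bounds in [1, 2], delay tolerance depends on the thermal coupling. As $q\to0$, we have $m=1+O(q)$ and $\Delta=q^2/2+O(q^3)$, while $P$ and $S$ both equal $2q+O(q^2)$. Substituting in (2.4) gives

$$
\kappa_i=p\Gamma_{ii}-b_i/4+O(1/p)\qquad(p\to\infty).
$$

Take a triangle with no momentum coupling and a common thermal coupling $\eta$, so that $b_i=(1+3\eta)/(1+\eta)$. For large $p$ and $R_i<k_i=p-\frac13$, the gains are delay tolerant when $\eta$ is small. At $\eta=\frac12$, the same gains give infinitely many periodic orbits for every $\tau>0$.

## 4 Disturbance Rejection, Sampled and Clipped Control

We next ask whether an extended state observer removes the obstruction. The observer in [1] uses the derivative of the unknown disturbance, and the estimate built from it uses $x_i$ and $z_i$. We consider instead the standard linear form [14], which needs only the measurement $\bar y_i(t)=y_i(t-\tau)$:

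$$
\begin{cases}
\dot{\hat y}_i=\hat F_i+2\omega(\bar y_i-\hat y_i)+u_i,\\
\dot{\hat F}_i=\omega^2(\bar y_i-\hat y_i),\\
u_i=-\hat F_i-k_i\bar y_i .
\end{cases} \tag{4.1}
$$

Here $\omega>0$ is the observer bandwidth. We also consider sampling with period $h$ and no further delay:

$$
u_i(t)=-k_iy_i(jh),\qquad jh\le t<(j+1)h . \tag{4.2}
$$

Below, $T,S,X_*,Y_*$ are as in Lemma 2.

**Theorem 10.** *(i) If $k_i>\kappa_i$ for some $i$, then for every $\omega>0$ and every $\tau>0$, the system (1.1), (4.1) has infinitely many periodic orbits, of unbounded amplitude.*

*(ii) If $k_i>\kappa_iST/(2\max X_*Y_*)$ for some $i$, then for every sufficiently small $h>0$, the system (1.1), (4.2) has a nonconstant solution of period $2h$.*

*Proof.* (i) The transfer function from $y_l$ to $-u_l$ is

$$
e^{-\lambda\tau}\Big(k_l+\frac{\omega^2(\lambda+k_l)}{\lambda(\lambda+2\omega)}\Big).
$$

The controller has eigenvalues $0$ and $-2\omega$, so an antiperiodic input has a unique antiperiodic response. Functions in $\mathcal H^1_-$ have frequencies of modulus at least $\pi/(T\varepsilon)$ in the original time. The observer therefore adds to $\mathcal C$ a Fourier multiplier of norm $O(\varepsilon)$, which is norm continuous in $\nu$. This changes $\Lambda$ by $O(\varepsilon)$, and the proof of Theorem 3(i) applies unchanged.

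(ii) Take $\varepsilon=h/T$. For a sampling phase $\varphi$, let $\mathcal C_\varphi Y$ equal $KY(\varphi+jT)$ on $[\varphi+jT,\varphi+(j+1)T)$. These operators map $\mathcal H^1_-$ to $\mathcal H^0_-$. They are uniformly bounded and norm continuous in $\varphi$, because $\mathcal H^1_-$ embeds in $C^{1/2}$. Since $\int_\varphi^{\varphi+T}Y_*=-2X_*(\varphi)$, Lemma 2 gives

$$
\Lambda=\kappa_i-\frac{2k_iX_*(\varphi)Y_*(\varphi)}{ST}+O(\varepsilon).
$$

For small $h$, this is positive at $\varphi=0$ and negative where $X_*Y_*$ is largest. So it vanishes at some $\varphi$. Translating time by $\varepsilon\varphi$ gives the required solution. ∎

The obstruction comes from applying a large gain to arbitrarily large readings. Let $\operatorname{sat}$ be the projection onto $[-y_{\max},y_{\max}]$, and consider the decentralized controller

$$
u_i(t)=-k_i\operatorname{sat}\big(y_i(t-\tau)\big). \tag{4.3}
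$$

**Theorem 11.** *Suppose the Dey–Wu condition holds and $p\Gamma-\frac12\operatorname{diag}(1+H_{ii})$ is positive definite. (For the triangular system, $p>2$ ensures the latter.) Then, for every sufficiently large $y_{\max}$, there is $\tau_0>0$ such that the origin of (1.1), (4.3) is globally asymptotically stable for $0<\tau\le\tau_0$.*

*Proof.* Take the admissible $W$ that Lemma 7 provides for zero gains. Repeat the proof of Lemma 6 with $\delta=0$ and $\mathcal U=\frac14W^4+W^3\chi$.

Since $|u_i|\le k_i|y_i(t-\tau)|$, the input adds $O(M^{7/2})$ to the derivative of $W^3\chi$, uniformly in $y_{\max}$. It adds $p\sum_iw_iY_iu_i=O(y_{\max}M^3)$ to the derivative of $\frac14W^4$. Hence $\limsup|\xi|\le C(y_{\max})$ for all small $\tau$.

Consequently, if $\tau$ is small in terms of $y_{\max}$, every solution eventually satisfies $|y_i(t)-y_i(t-\tau)|\le1$. From then on $y_iu_i\le k_i|y_i|$, because $\operatorname{sat}$ is $1$-Lipschitz and $y_i\operatorname{sat}(y_i)\ge0$. Thus $p\sum_iw_iY_iu_i\le CM^3$, with $C$ independent of $y_{\max}$. A second use of (3.2) gives $\limsup|\xi|\le C_3$, with $C_3$ independent of $y_{\max}$.

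If $y_{\max}>C_3$, the clipping is eventually inactive, and Lemma 5 gives convergence for small $\tau$. The clipping is also inactive near the origin, so the same lemma gives stability. ∎

## 5 Conclusions

Global stabilization of coupled thermosyphon loops by proportional feedback survives a delay only if each gain is at most $\kappa_i$. This bound is exact in the limit of weak coupling. The gains needed for local stability grow with the Rayleigh numbers, while $\kappa_i$ does not. Hence, once $R_i>\Gamma_{ii}\kappa_i$ in one loop, the proportional feedback theorems of [1, 2] hold at $\tau=0$ and at no positive delay. Under the Dey–Wu condition, what remains for small delays is a region of attraction whose weighted radius has order $\tau^{-2}$. Clipping the measurement recovers global stability under the hypotheses of Theorem 11.

These statements concern the model (1.1), and for very small delays the oscillations may exceed its physical range. We have not determined the exact set of delay tolerant gains at strong coupling, and we have not treated adaptive gains or strictly proper linear controllers.
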